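# A Short Proof of the Threshold for Binary Rating Estimation with Graph Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A social graph lowers the number of ratings that must be seen before a rating matrix can be recovered. Ahn, Lee, Cha and Suh determined this number for binary ratings and two clusters of users. We give a short, self-contained proof of their theorem. For achievability, we sum the union bound over all rating vectors in closed form, which leaves one geometric series. For the converse, the Cauchy–Schwarz inequality and the choice of an extremal user replace the usual passage to a small set of mutually non-adjacent users. The argument does not use sparsity, so it also gives the threshold at every edge density.

## 1 Introduction

A recommender system sees only a few of each user's ratings, but it often knows which users are friends. Since friends tend to have similar tastes, the social graph can stand in for some of the missing ratings. Ahn, Lee, Cha and Suh [2] measured this effect in a model with two equal clusters of users, one binary rating vector per cluster, and a graph drawn from the stochastic block model (SBM). Their main theorem is a sharp threshold on the sampling probability for exact recovery of the rating matrix.

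Their achievability proof sorts the competing matrices by five integer parameters and estimates the resulting sum over three ranges. Their converse has to cope with the edges shared between users. It constructs an edgeless set of about $n/\log^3 n$ of the $n$ users and conditions on that construction, which requires a sparse graph. We show that the enumeration, the construction and the conditioning can all be dropped.

**Main contributions.** We prove the threshold of [2] using three observations.

1. Once a candidate clustering is fixed, the Bhattacharyya bound is a product over items. It can therefore be summed exactly over the candidate rating vectors.
2. An edge has only two endpoints. By Cauchy–Schwarz, the dependence between users costs only a square root in a probability that is already very small.
3. The converse needs two users from opposite clusters whose exchange does not lower the likelihood. If one of them is the user whose individual move has the largest likelihood ratio, the effect of the edge between them cancels.

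Only two lemmas are needed, and each is proved in a few lines. The same proof covers dense graphs and shows that the error probability tends to one below the threshold.

**Related works.** The result of [2] has been extended to several clusters [10], item graphs [11], hierarchical graphs [3], hypergraphs [7] and general discrete preferences [6]. The closest of these works is that of Jo and Lee [6]. They noted that [2] implicitly restricts the edge probabilities, and they proved achievability at all densities in terms of the quantity called $J_s$ below. Their converse assumes edge probabilities of order at most $\log n/n$. Zhang, Tan and Suh [11] prove a strong converse in their related model.

For the SBM without ratings, the restriction to $n/\log^3 n$ vertices appears in Abbe, Bandeira and Hall [1]. Mossel, Neeman and Sly [8] treat all densities by a second moment argument that rests on perturbation estimates for binomial tails. Observations 2 and 3 take the place of these arguments.

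Several of our ingredients are borrowed. The two kinds of competing matrices in the converse are those of [2], and Step 2 of our converse is essentially theirs. The final geometric series in the achievability proof is estimated as in [1]. Lemma 1 is a version of the change of measure of Shannon, Gallager and Berlekamp [9], a method also used in [2]. Lemma 2 is a special case of Finner's inequality [4], familiar from the theory of read-$k$ families [5], and we include its standard proof. We are not aware of an earlier use of the three observations for this problem.

**Notation.** We write $[n]=\{1,\dots,n\}$, and logarithms are natural. For distributions $P,Q$ on a finite set, the Bhattacharyya coefficient is $\rho(P,Q):=\sum_y\sqrt{P(y)Q(y)}$. It is multiplicative over independent coordinates. We abbreviate $P(\{y:Q(y)\ge P(y)\})$ to $P(Q\ge P)$.

## 2 Model

We use the model of [2], with $n=2h$ users and $m$ items. A rating matrix $R$ is described by a triple $(A,u,v)$, where $A\subset[n]$ has size $h$ and $u,v\in\{\pm1\}^m$. The rows indexed by $A$ equal $u$, and those indexed by $B:=[n]\setminus A$ equal $v$. The triple $(B,v,u)$ describes the same matrix.

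**Observation model.** The data $Y=(N^\Omega,G)$ consist of the following mutually independent variables.

*1. Ratings.* The entry $N^\Omega_{ij}$ equals $R_{ij}$, $-R_{ij}$ or $0$, with probabilities $p(1-\theta)$, $p\theta$ and $1-p$ respectively. Here $0<\theta<1/2$.

*2. Graph.* Two users are adjacent in $G$ with probability $\alpha$ if they share a cluster, and with probability $\beta\le\alpha$ otherwise.

We write $P_R$ for the law of $Y$, which is defined for every triple. The parameters $m,p,\theta,\alpha,\beta$ may depend on $n$.

**Performance metric.** Fix $\gamma\in(0,1)$ and put $d:=\lceil\gamma m\rceil$. Let $\mathcal C$ be the set of rating matrices whose vectors $u$ and $v$ differ in exactly $d$ coordinates.

**Definition 1.** *The worst-case error probability of an estimator $\psi$ is $P_e^{(\gamma)}(\psi):=\max_{R\in\mathcal C}P_R(\psi(Y)\ne R)$.*

**Goal.** We seek the value of $p$ at which $P_e^{(\gamma)}(\psi)\to0$ becomes possible. Multiplying it by $nm$ gives the optimal sample complexity.

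## 3 Optimal sample complexity

For a real number $c$, define

$$p^\star(c):=\frac{1}{(\sqrt{1-\theta}-\sqrt\theta)^2}\max\left\{\frac{c\log n-\frac n2(\sqrt\alpha-\sqrt\beta)^2}{\gamma m},\ \frac{2c\log m}{n}\right\}.$$

**Theorem 1** (Ahn, Lee, Cha and Suh). *Fix $\gamma\in(0,1)$ and $\epsilon>0$, and let $m=\omega(\log n)$ and $\log m=o(n)$.*

*(a) If $p\ge p^\star(1+\epsilon)$, then $P_e^{(\gamma)}(\psi)\to0$ for some $\psi$.*

*(b) If $p\le p^\star(1-\epsilon)$ and $\alpha=o(1)$, then $P_e^{(\gamma)}(\psi)\not\to0$ for every $\psi$.*

*Proof:* See Sec. 4. □

**Remark 1.** The statement printed in [2] has no sparsity hypothesis, but its proof begins by assuming $\alpha,\beta=O(\log n/n)$. Our hypothesis $\alpha=o(1)$ is weaker than that assumption. Example 1 shows that (b) is false if the hypothesis is simply omitted.

To interpret the threshold, put $I_s:=(\sqrt\alpha-\sqrt\beta)^2$ and $I_r:=p(\sqrt{1-\theta}-\sqrt\theta)^2$. The first term of the maximum compares $hI_s+\gamma mI_r$, the information about one user's cluster, with $\log n$. The second compares $hI_r$, the information about one coordinate of $u$, with $\log m$. The quantities $I_s$ and $I_r$ approximate

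$$J_s:=-2\log\left(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\right),\qquad J_r:=-\log(1-I_r).$$

The two possible laws of an edge indicator have Bhattacharyya coefficient $e^{-J_s/2}$. The two possible laws of an entry of $N^\Omega$ have coefficient $1-p+2p\sqrt{\theta(1-\theta)}=e^{-J_r}$. In these terms the threshold holds at every density.

**Theorem 2.** *Let $\gamma,\epsilon,m$ be as in Theorem 1, and let $0\le\beta\le\alpha\le1$ be arbitrary.*

*(a) If $hJ_s+dJ_r\ge(1+\epsilon)\log n$ and $hJ_r\ge(1+\epsilon)\log m$, then $P_e^{(\gamma)}(\psi)\to0$ for some $\psi$.*

*(b) If for each large $n$ either $hJ_s+dJ_r\le(1-\epsilon)\log n$ or $hJ_r\le(1-\epsilon)\log m$, then $\liminf P_e^{(\gamma)}(\psi)\ge1/2$ for every $\psi$.*

*Proof:* See Sec. 4. □

**Example 1** (a dense graph). Fix $\theta$, and take $m=\lfloor\sqrt n\rfloor$ and $\beta=1-\alpha$. Choose $\alpha\ge1/2$ and $p$ so that $hI_s=\frac23\log n$ and $hI_r=2\log m$. Then $\gamma mI_r=o(1)$, so $p\le p^\star(3/4)$ for large $n$. However, $J_s=-2\log(1-I_s)\ge2I_s$. Thus Theorem 2(a) applies with $\epsilon=1/3$, and recovery is possible.

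## 4 Proof of Theorems 1 and 2

We prove Theorem 2 and then deduce Theorem 1. Throughout, $R=(A,u,v)\in\mathcal C$ is the true matrix and $n$ is large. All bounds are uniform in $R$.

**Achievability:** Let $\psi(Y)$ maximize $P_X(Y)$ over $X\in\mathcal C$. Every such $X$ is described by a triple $(A',u',v')$ with $k:=|A\setminus A'|\le h/2$. Since $P_R(P_X\ge P_R)\le\rho(P_R,P_X)$, the union bound gives

$$1+P_R(\psi\ne R)\le\sum_{A':\,k\le h/2}\ \sum_{u',v'\in\{\pm1\}^m}\rho\big(P_R,P_{(A',u',v')}\big).\tag{1}$$

The $1$ on the left accounts for the term of the true triple.

Fix $A'$, and put $t:=k/h$ and $w:=e^{-hJ_r}\le m^{-1-\epsilon}$. We compute the inner sum exactly. The edge probability of a pair switches between $\alpha$ and $\beta$ when exactly one of its two users has moved. There are $2k(n-2k)$ such pairs, so the graph contributes the factor $e^{-2k(1-t)hJ_s}$, read as $1$ when $k=0$.

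The partition given by $A'$ cuts the columns into $2m$ half-columns. Choosing $u',v'$ means choosing one sign for each half-column, and each entry that disagrees with $R$ contributes $e^{-J_r}$. So the sum over $u',v'$ factorizes over half-columns. In a column $j$ with $u_j=v_j$, the two signs give $0$ and $h$ disagreements, and the factor is $1+w$. In the other $d$ columns they give $k$ and $h-k$ disagreements, and the factor is

$$w^t+w^{1-t}=w^{t(1-t)}f(t),\qquad f(t):=w^{t^2}+w^{(1-t)^2}.$$

As $f(0)=1+w$, the inner sum in (1) equals

$$e^{-2k(1-t)(hJ_s+dJ_r)}\,f(t)^{2d}\,f(0)^{2(m-d)}.\tag{2}$$

Fix $\delta>0$ with $(1-2\delta)(1+\epsilon)>1$. For $t\le\delta$ we have $f(t)\le1+w^{1-2\delta}=1+o(1/m)$. For $\delta\le t\le1/2$ we have $f(t)\le2w^{\delta^2}\le1$. Hence (2) is at most $(1+o(1))\,n^{-2(1+\epsilon)k(1-t)}$, uniformly in $k$.

There are $\binom hk^2$ sets $A'$ for each $k$. For $k\ge1$ we have $n^t\le2k$, because $(\log x)/x$ is nonincreasing along the positive even integers. Therefore $\binom hk\le\left(\frac{en}{2k}\right)^k\le(en^{1-t})^k$. Since $1-t\ge1/2$, inequality (1) becomes

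$$1+P_R(\psi\ne R)\le(1+o(1))\sum_{k\ge0}\left(e^2n^{-\epsilon}\right)^k=1+o(1).$$

This proves Theorem 2(a).

**Converse:** We use two general inequalities. The first says that the Bhattacharyya bound is nearly tight for symmetric tests.

**Lemma 1.** *Let $P=\bigotimes_aP_a$ and $Q=\bigotimes_aQ_a$ be product distributions on a finite set. Suppose that, for each $a$, an involution of the $a$-th sample space exchanges $P_a$ and $Q_a$, and that $D_a:=-\log\rho(P_a,Q_a)\le1$. Then, with $D:=\sum_aD_a$,*

$$P(Q\ge P)\ge\tfrac12e^{-D-2\sqrt D}.$$

*In particular, if $D\le(1-\epsilon)\log M$ and $M$ is large in terms of $\epsilon$, then $P(Q\ge P)\ge M^{-1+\epsilon/2}$.*

*Proof:* See Appendix A-A. □

We apply it to two kinds of factors.

- A *rating factor* is one entry of $N^\Omega$, with opposite true ratings under $P$ and $Q$. The involution is $y\mapsto-y$, and $D_a=J_r$.
- An *edge factor* is a pair of edge indicators, with probabilities $(\alpha,\beta)$ under $P$ and $(\beta,\alpha)$ under $Q$. The involution swaps the two indicators, and $D_a=J_s$.

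**Lemma 2** (Finner). *Let $E_1,\dots,E_q$ be events determined by finitely many independent random variables, with each variable used by at most two of the events. Then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/2}$.*

*Proof:* See Appendix A-B. □

*Step 1 (It suffices to find a rival):* Given data $y$, call $X\in\mathcal C\setminus\{R\}$ a *rival* of $R$ if $P_X(y)\ge P_R(y)$. Let $\eta:=\max_{R\in\mathcal C}P_R(R\text{ has no rival})$.

We bound the success probability averaged over $\mathcal C$. For this purpose we may take $\psi$ deterministic with values in $\mathcal C$. Then

$$|\mathcal C|\left(1-P_e^{(\gamma)}(\psi)\right)\le\sum_{R\in\mathcal C}P_R(\psi=R)=\sum_yP_{\psi(y)}(y).$$

The terms in which $\psi(y)$ has no rival sum to at most $\eta|\mathcal C|$. Every other term is at most $\frac12\sum_{X\in\mathcal C}P_X(y)$, so those terms sum to at most $|\mathcal C|/2$. Thus $P_e^{(\gamma)}(\psi)\ge\frac12-\eta$. It remains to find a rival with $P_R$-probability $1-o(1)$ under each hypothesis of Theorem 2(b).

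*Step 2 (Changing two items):* Suppose that $hJ_r\le(1-\epsilon)\log m$. Then $J_r\le1$, since $\log m=o(n)$. Call item $j$ *weak* if negating $u_j$ has likelihood ratio at least $1$. This ratio comes from $h$ rating factors in column $j$. By Lemma 1, the items are therefore weak independently, each with probability at least $m^{-1+\epsilon/2}$.

Both $d$ and $m-d$ are of order $m$. So with probability $1-o(1)$ there are a weak item with $u_j\ne v_j$ and a weak item with $u_j=v_j$. Negating both coordinates of $u$ keeps the matrix in $\mathcal C$, and the two likelihood ratios multiply. This gives a rival.

*Step 3 (Exchanging two users):* Suppose that $hJ_s+dJ_r\le(1-\epsilon)\log n$. Then $J_s,J_r\le1$, since $h$ and $d$ are both $\omega(\log n)$. We may assume $\alpha<1$. Indeed, for fixed $n$ and $\psi$, both $P_e^{(\gamma)}(\psi)$ and the finite quantity $hJ_s$ are continuous in $(\alpha,\beta)$, so we can scale $(\alpha,\beta)$ down slightly and halve $\epsilon$.

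Let $\lambda_{il}=\lambda_{li}$ be the likelihood ratio of the edge indicator of $\{i,l\}$ when its probability is switched from the true value to the other one. Let $r_i$ be the likelihood ratio of row $i$ of $N^\Omega$ when user $i$ is given the other rating vector. For users $i,j$ in opposite clusters, define

$$L_{ij}:=r_i\prod_{l\ne i,j}\lambda_{il},\qquad\Lambda_i:=r_i\prod_{l\ne i}\lambda_{il}=L_{ij}\lambda_{ij}.$$

Almost surely all these ratios are finite. Also $\lambda_{ij}>0$, since it equals $\alpha/\beta$ or $(1-\alpha)/(1-\beta)$.

Exchanging $i$ and $j$ gives another matrix in $\mathcal C$. These two users remain in opposite clusters, so the likelihood ratio of the exchange is $L_{ij}L_{ji}$.

The product defining $L_{ij}$ runs over $h-1$ users from each cluster. Pairing them up shows that $L_{ij}$ is the likelihood ratio of $h-1$ edge factors and $d$ rating factors. Lemma 1 gives $P_R(L_{ij}\ge1)\ge n^{-1+\epsilon/2}$.

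Fix $j$, and consider the $h$ events $\{L_{ij}<1\}$ with $i$ in the opposite cluster. Each rating is used by at most one of them, and each edge indicator by at most two. By Lemma 2, they all occur with probability at most

$$\left(1-n^{-1+\epsilon/2}\right)^{h/2}\le\exp\left(-n^{\epsilon/2}/4\right)=o(1/n).$$

So with probability $1-o(1)$, *every* user $j$ has a user $i$ in the opposite cluster with $L_{ij}\ge1$.

On this event, choose $j$ to maximize $\Lambda_j$ over all users, and take such an $i$. Then

$$L_{ji}=\frac{\Lambda_j}{\lambda_{ij}}\ge\frac{\Lambda_i}{\lambda_{ij}}=L_{ij}\ge1.$$

Exchanging $i$ and $j$ therefore gives a rival. This proves Theorem 2(b). □

**Deduction of Theorem 1:** We have $J_s=-2\log(1-H/2)$, where $H:=I_s+(\sqrt{1-\beta}-\sqrt{1-\alpha})^2$. Hence $J_s\ge I_s$. Also $J_r\ge I_r$ and $d\ge\gamma m$, so the hypothesis of Theorem 1(a) implies that of Theorem 2(a).

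The inequality $p\le p^\star(1-\epsilon)$ says that

$$hI_s+\gamma mI_r\le(1-\epsilon)\log n\qquad\text{or}\qquad hI_r\le(1-\epsilon)\log m.\tag{3}$$

Either alternative forces $I_r=o(1)$, and so $J_r=(1+o(1))I_r$. If $\alpha=o(1)$, then $H-I_s\le(\alpha-\beta)^2\le4\alpha I_s$ for large $n$, and so $J_s=(1+o(1))I_s$. Finally, $d=(1+o(1))\gamma m$. Thus Theorem 2(b) applies with $\epsilon/2$ in place of $\epsilon$. □

**Remark 2.** Sparsity was used only to compare $J_s$ with $I_s$ in the first alternative of (3). Theorem 1(b) therefore also holds without it whenever the second alternative holds or $\alpha=\beta$. In particular, it holds for all constant $\alpha\ge\beta$.

**Remark 3** (Strong converse). In Theorems 1(b) and 2(b), the error probability in fact tends to $1$. Fix $K$, and split each of the two sets of items in Step 2, or each of the two clusters in Step 3, into $K$ nearly equal parts. Pair up the parts and make the choices of that step within each pair, keeping the same likelihood ratios. The parts have linear size, so this gives $K$ distinct rivals with probability $1-o(1)$. Step 1 then bounds the average success probability by $1/(K+1)+o(1)$.

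## 5 Conclusion

The threshold of Ahn, Lee, Cha and Suh follows from the product formula (2), two elementary inequalities and an extremal choice. When it is stated in terms of $J_s$ and $J_r$, it holds at every edge density.

Our proof concerns the information-theoretic threshold, and we have not revisited the efficient algorithm of [2]. Lemma 1 relies on the symmetry provided by equal clusters and symmetric noise. It would be interesting to find an equally short argument for the asymmetric models of [6].

## Appendix A: Proof of lemmas

### A. Proof of Lemma 1

Take expectations under the product distribution $\mu:=e^D\sqrt{PQ}$. On its support, define $Z_a:=\frac12\log(Q_a/P_a)$ and $Z:=\sum_aZ_a$. The $Z_a$ are independent. Each is symmetric about $0$, because the $a$-th involution preserves $\mu$ and negates $Z_a$.

Since $\mathbb E\,e^{\pm Z_a}\le e^{D_a}$ and $D_a\le1$,

$$1+\tfrac12\mathbb E Z_a^2\le\mathbb E\cosh Z_a\le e^{D_a}\le1+2D_a.$$

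Summing the variances gives $\mathbb EZ^2\le4D$, and hence $\mathbb E|Z|\le2\sqrt D$. On the support of $\mu$ we have $P=e^{-D-Z}\mu$. By the symmetry of $Z$ and Jensen's inequality,

$$P(Q\ge P)\ge e^{-D}\,\mathbb E\left[e^{-Z}\mathbf 1_{Z\ge0}\right]\ge\tfrac12e^{-D}\,\mathbb E\,e^{-|Z|}\ge\tfrac12e^{-D-2\sqrt D}.\qquad\square$$

### B. Proof of Lemma 2

We show that $\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^2)^{1/2}$ for nonnegative functions $g_i$, provided each variable is used by at most two of them. The lemma is the case $g_i=\mathbf 1_{E_i}$.

We use induction on the number of variables. With no variables the two sides are equal. Otherwise, let $\mathbb E'$ average over the last variable alone. At most two factors depend on it, so Cauchy–Schwarz gives

$$\mathbb E'\prod_ig_i\le\prod_i\tilde g_i,\qquad\tilde g_i:=(\mathbb E'g_i^2)^{1/2}.$$

Each remaining variable is used by at most two of the $\tilde g_i$, and $\mathbb E\tilde g_i^2=\mathbb Eg_i^2$. Applying the induction hypothesis to the $\tilde g_i$ completes the proof. □
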